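# Customized proximal point algorithms with an arbitrary order of updates: the sharp relaxation threshold 2 − 4/π

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed customized proximal point algorithm (PPA) for a convex-concave saddle-point problem with bilinear coupling, also called the relaxed Chambolle–Pock method, has a primal-first and a dual-first version. We ask whether the version may be chosen arbitrarily at every iteration. We prove that it may when the relaxation factor is below $2-4/\pi\approx0.727$ and the step sizes are sufficiently small. For any $\delta\in(0,1)$, the squared residual of the last iterate is then $O(1/t^{1-\delta})$ for every sequence of orders. The step-size bound depends only on the relaxation factor, on $\delta$, and on the norm of the coupling matrix. Neither smoothness nor strong convexity is assumed. The iterates converge if the saddle point is unique, and they converge linearly for piecewise linear-quadratic problems. The threshold is sharp: at or above it, no bound on the step sizes guarantees convergence for all problems and orders. If the subdifferentials are replaced by general maximal monotone operators, no relaxation factor gives such a guarantee.

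**Keywords.** Saddle-point problem, proximal point algorithm, Chambolle–Pock method, order of updates, relaxation, variable metric, convergence rate.

## 1 Introduction

Let $\theta_1$ and $\theta_2$ be closed proper convex functions on $\Re^{n_1}$ and $\Re^{n_2}$, and let $A\in\Re^{n_2\times n_1}$. The functions may take the value $+\infty$, so constraints are included. We consider the saddle-point problem

$$\min_x\max_y\ \{\theta_1(x)-y^TAx-\theta_2(y)\},\tag{1.1}$$

whose set $\Omega^*$ of saddle points $w^*=(x^*,y^*)$ is assumed nonempty.

Gu, He and Yuan [8] derive their customized PPAs in pairs. For (1.1), the members of the pair use the metrics

$$H_\epsilon=\begin{pmatrix}rI&\epsilon A^T\\ \epsilon A&sI\end{pmatrix},\qquad \epsilon=\pm1.\tag{1.2}$$

The sign $\epsilon=1$ updates $x$ first, and $\epsilon=-1$ updates $y$ first. The two members have the same state, cost and fixed points. When $rs>\|A\|^2$, each converges for every relaxation factor $\gamma\in(0,2)$. It is thus natural to ask: *for which $\gamma$ can they be interleaved freely?* The closest earlier work falls into three groups.

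1). *A fixed order.* The basic results are due to Chambolle and Pock [4], He and Yuan [9], Condat [7] and Vũ [17]. Larger parameter regions are established in [2, 16]. The works [3, 19] compare the two fixed orders for Douglas–Rachford splitting and the alternating direction method.

2). *Variable metrics.* Convergence theorems such as those in [6, 11] impose a summability condition on the changes of the metric. For (1.2) with $A\ne0$, this permits only finitely many changes of order.

3). *Random or switched iterations.* Sun, Luo and Ye [15] prove convergence in expectation of the randomly permuted alternating direction method for quadratic problems. Miller et al. [12] certify switched gradient methods for smooth strongly convex functions by linear matrix inequalities.

To our knowledge, no guarantee was available for (1.1) under an unrestricted order. We prove that, for $\gamma\in(0,2)$, the following statements are equivalent.

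- There is $a_*>0$ such that the residual tends to zero for every problem (1.1), every initial point and every sequence of orders, whenever $\|A\|/\sqrt{rs}\le a_*$.
- $\gamma<2-4/\pi$.

The main work is the sufficiency. It comes with a last-iterate rate arbitrarily close to the $O(1/t)$ rate of a fixed order.

The constant has a simple origin. An iteration dissipates the squared length of its increment with weight $1-\gamma/2$. By choosing the order, an adversary can recover the absolute difference between the primal and dual parts of that squared length. Along a rotation the relative difference is $|\cos2\phi|$, whose mean is $2/\pi$. We show that a nonsmooth nonlinear trajectory does essentially no better than a rotation.

Our tools include weighted sums of subgradient inequalities between different iterations. This idea goes back to Zames and Falb [20] and Willems and Brockett [18]; see [10] for its use in optimization. Here the weights depend on the sequence of orders and involve all time scales. We construct them by a bilinear frequency decomposition in the manner of Coifman and Meyer [5].

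Section 2 develops this decomposition, and Section 3 states the algorithm. Section 4 shows that the residual never grows by more than a constant factor. The convergence rate and the global convergence follow in Sections 5 and 6. Section 7 proves sharpness, and Section 8 concludes.

## 2 Preliminaries

In Sections 2–6 we fix $0<\gamma<2-4/\pi$ and set

$$\kappa=1-\frac\gamma2>\frac2\pi,\qquad \eta=\frac{\kappa-2/\pi}{4\pi},\qquad \kappa_0=\frac2\pi+2\pi\eta<\kappa .$$

The letter $C$, and the constants implied by $O(\cdot)$ and $\asymp$, depend only on $\gamma$ unless stated otherwise.

### 2.1 Some notations

For vectors, $|u|$ is the Euclidean norm and $u\cdot u'=u^Tu'$, without conjugation if they are complex. We write $J(x,y)=(x,-y)$.

For sequences $u=(u^k)_{k\in\mathbb Z}$ of vectors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\ell^2$, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to $\ell^1$ and $\ell^\infty$. The Fourier transform is $\hat u(\omega)=\sum_ku^ke^{-ik\omega}$, for $|\omega|\le\pi$. Real matrices $W=(W_{jk})_{j,k\in\mathbb Z}$ act on the index $k$, so they commute with $J$. A scalar sequence is identified with a diagonal matrix.

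Put $(\nabla_lu)^k=u^k-u^{k-l}$ and $\nabla=\nabla_1$, and define

$$(\Delta u)^k=\sum_{j\ge0}(1-\gamma)^j(\nabla u)^{k-j},\qquad \hat\Delta(\omega)=\frac{1-e^{-i\omega}}{1-(1-\gamma)e^{-i\omega}}.$$

Then $|\hat\Delta(\omega)|\asymp|\omega|$, and so $\|\Delta u\|\asymp\|\nabla u\|$. Since $\mathrm{Re}(1/\hat\Delta)=\kappa$, we have

$$\Delta+\Delta^T=2\kappa\,\Delta^T\Delta .\tag{2.1}$$

Let $N$ be a large number, to be fixed in Section 4. Let $\mathcal A$ be the set of matrices for which

$$[\![W]\!]=\sum_{l\in\mathbb Z}(1+|l|/N)^2\sup_j|W_{j,j+l}|<\infty .$$

This norm is submultiplicative and invariant under transposition. It dominates the operator norms on $\ell^2$ and $\ell^\infty$, and $[\![\Delta]\!]\le C$. Let $W\mathbf 1$ be the sequence of row sums of $W$. From $\|\nabla_lu\|\le|l|\,\|\nabla u\|$ we get

$$\|Wu-(W\mathbf 1)u\|\le N[\![W]\!]\,\|\nabla u\|.\tag{2.2}$$

We also use the averaging operator $P=(I+N^2\Delta^T\Delta)^{-1}$. Comparing symbols gives

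$$P=c_NI+(1-c_N)(I+\mu_N\nabla^T\nabla)^{-1},\qquad c_N=\frac{1-\gamma}{N^2+1-\gamma},\quad \mu_N=\frac{N^2+1-\gamma}{\gamma^2}.$$

The last inverse has the kernel $\frac{1-\lambda}{1+\lambda}\lambda^{|l|}$, where $\lambda\in(0,1)$ solves $\lambda/(1-\lambda)^2=\mu_N$. Thus $1-\lambda\asymp1/N$. Hence $P$ is convolution with an even probability kernel $(P_l)$, and

$$[\![P]\!]\le C,\qquad [\![P\Delta]\!]\le C/N.\tag{2.3}$$

### 2.2 A decomposition lemma

Fix a smooth function $\vartheta:[0,\infty)\to[0,\pi/2]$ that equals $0$ on $[0,1]$ and $\pi/2$ on $[1+\eta,\infty)$. Put $\chi(\omega)=\cos\vartheta(|\omega|)$. Given $m_0\ge2$, let $m_\nu=(1+\eta)^\nu m_0$, and let $X_\nu$ be the convolution with symbol $\chi(m_\nu\omega)$.

The next lemma replaces the trivial bound $\langle cJu,u\rangle\le\|u\|^2$ by a bound with constant close to $2/\pi$. The price is a sum of terms of a special form, which the algorithm will make small.

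**Lemma 2.1.** *Let $c$ be a real sequence with $\|c\|_\infty\le1$. There are antisymmetric matrices $L_0,L_1,\dots$ with the following properties.*

*1). For $\mu,\mu'\in\{0,1,2\}$, $m=m_\nu$ and $G=(\Delta^T)^\mu L_\nu\Delta^{\mu'}$,*

$$[\![G]\!]\le Cm^{1-\mu-\mu'}(1+m/N)^2,\quad \|Gu\|\le Cm^{1-\mu-\mu'}\|u\|,\quad \|Gu\|_\infty\le Cm^{\frac12-\mu-\mu'}\|u\|.\tag{2.4}$$

*2). For every real $u\in\ell^2$ and every $n\ge0$,*

$$\langle cJu,u\rangle\le\Big(\kappa_0+\frac C{m_0}\Big)\|u\|^2+Cm_0\|u\|\|\Delta u\|+\sum_{\nu<n}\langle\Delta u,JL_\nu u\rangle+\langle cJX_nu,X_nu\rangle.\tag{2.5}$$

*Proof.* Write $\omega_+=(1+\eta)\omega$. Let $\psi(\omega)=\cos\vartheta(\omega)\sin\vartheta(\omega_+)$ for $\omega>0$, and $\psi(\omega)=0$ otherwise. Then $\psi$ is smooth and supported in $[1-\eta,1+\eta]$, and

$$\psi(\omega)^2+\psi(-\omega)^2=\chi(\omega)^2-\chi(\omega_+)^2.\tag{2.6}$$

Therefore the smooth symmetric function

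$$\sigma(\omega,\omega')=\chi(\omega)\chi(\omega')-\chi(\omega_+)\chi(\omega'_+)-\psi(\omega)\psi(\omega')-\psi(-\omega)\psi(-\omega')$$

vanishes when $\omega=\omega'$. For $m=m_\nu$, define

$$\tau(\omega,\omega')=\frac{2\sigma(m\omega,m\omega')}{\hat\Delta(\omega)-\hat\Delta(\omega')} .$$

On $[-1,1]$, the function $\hat\Delta$ is injective and has a nonvanishing derivative. Hence $\tau$ is smooth and supported in $[-2/m,2/m]^2$, and its derivatives of order $h$ are $O(m^{1+h})$. Its inverse Fourier coefficients $\check\tau(j,j')$ are real and antisymmetric. Set

$$(L_\nu)_{jj'}=\sum_kc_k\,\check\tau(k-j,k-j').$$

The matrix $G$ arises in the same way from the symbol $\hat\Delta(\omega)^\mu\hat\Delta(\omega')^{\mu'}\tau$. Integration by parts bounds the coefficients of this symbol by

$$Cm^{-1-\mu-\mu'}(1+|j|/m)^{-4}(1+|j'|/m)^{-4}.$$

Summing over $k$ gives $|G_{jj'}|\le Cm^{-\mu-\mu'}(1+|j-j'|/m)^{-4}$, which implies (2.4).

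Next, we have

$$\langle\Delta u,JL_\nu u\rangle=\sum_k\frac{c_k}{(2\pi)^2}\iint\hat\Delta(\omega)\tau(\omega,\omega')\,\hat u(\omega)\cdot J\hat u(\omega')\,e^{ik(\omega+\omega')}\,d\omega\,d\omega'.$$

Symmetrizing in $(\omega,\omega')$ replaces $\hat\Delta(\omega)\tau$ by $\sigma(m\omega,m\omega')$. Define the complex sequence $\phi_\nu$ by $\hat\phi_\nu=\psi(m\omega)\hat u$, and put $Q_k=\phi_\nu^k\cdot J\phi_\nu^k$. It follows that

$$\langle cJX_\nu u,X_\nu u\rangle-\langle cJX_{\nu+1}u,X_{\nu+1}u\rangle=\langle\Delta u,JL_\nu u\rangle+2\sum_kc_k\,\mathrm{Re}\,Q_k.\tag{2.7}$$

The spectrum of $\phi_\nu$ lies within $\eta/m$ of $1/m$. For integers $0\le j\le\pi m$, Parseval's identity thus gives $\|\phi_\nu^{\cdot+j}-e^{ij/m}\phi_\nu\|\le\pi\eta\|\phi_\nu\|$. By the Cauchy–Schwarz inequality,

$$\sum_k|\mathrm{Re}\,Q_k|=\sum_k|\mathrm{Re}\,Q_{k+j}|\le\sum_k|\mathrm{Re}(e^{2ij/m}Q_k)|+2\pi\eta\|\phi_\nu\|^2 .$$

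For any $\phi\in\Re$, the mean of $|\cos(\phi+2j/m)|$ over these $j$ is at most $2/\pi+C/m$. Averaging over $j$ and using $|Q_k|\le|\phi_\nu^k|^2$, we obtain

$$\sum_k|\mathrm{Re}\,Q_k|\le(\kappa_0+C/m)\|\phi_\nu\|^2 .$$

By (2.6), $2\sum_\nu\|\phi_\nu\|^2\le\|u\|^2$. Finally, $\|u-X_0u\|\le Cm_0\|\Delta u\|$. Summing (2.7) over $\nu<n$ now proves (2.5). □

## 3 The algorithmic framework

**Algorithm 3.1** The relaxed customized PPA for (1.1) in an arbitrary order

Choose $r,s>0$ and $w^0=(x^0,y^0)$. At iteration $k$, choose any $\epsilon_k\in\{1,-1\}$.

1. **PPA step.** If $\epsilon_k=1$, compute

$$\begin{cases}\tilde x^k=\operatorname{Argmin}_x\{\theta_1(x)+\frac r2|x-x^k-\frac1rA^Ty^k|^2\},\\ \tilde y^k=\operatorname{Argmin}_y\{\theta_2(y)+\frac s2|y-y^k+\frac1sA(2\tilde x^k-x^k)|^2\}.\end{cases}$$

If $\epsilon_k=-1$, compute

$$\begin{cases}\tilde y^k=\operatorname{Argmin}_y\{\theta_2(y)+\frac s2|y-y^k+\frac1sAx^k|^2\},\\ \tilde x^k=\operatorname{Argmin}_x\{\theta_1(x)+\frac r2|x-x^k-\frac1rA^T(2\tilde y^k-y^k)|^2\}.\end{cases}$$

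2. **Relaxation step.** With the residual $d^k=\tilde w^k-w^k$, set $w^{k+1}=w^k+\gamma d^k$.

**Remark 3.1.** Constant signs give Algorithms 9.1 and 9.2 of [8]. The choice $\theta_2(y)=-b^Ty$ gives Algorithms 4.2 and 4.3 of [8] for linearly constrained convex minimization. Our bounds hold for each individual sequence $(\epsilon_k)$, so the order may be random, adaptive or adversarial.

We now normalize the problem. Fix $w^*\in\Omega^*$ and use the variables $\sqrt r(x-x^*)$ and $\sqrt s(y-y^*)$. Let $f$ and $g$ denote the functions

$$\theta_1(x)-\theta_1(x^*)-y^*\cdot A(x-x^*)\quad\text{and}\quad\theta_2(y)-\theta_2(y^*)+(y-y^*)\cdot Ax^*$$

in these variables. We may then assume that

$$r=s=1,\qquad w^*=0,\qquad f,g\ge0,\qquad f(0)=g(0)=0.$$

The new coupling matrix has norm $a$, which in terms of the original data is

$$a=\|A\|/\sqrt{rs}.$$

In Sections 3–6 we assume $a\le1/2$.

Let $S(x,y)=(A^Ty,Ax)$. Then $S$ is symmetric, $JS$ is skew-symmetric, and $H_\epsilon=I+\epsilon S$. In either order, the optimality conditions of the PPA step are

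$$\xi^k=(p^k,q^k):=JS\tilde w^k-d^k-\epsilon_kSd^k\ \in\ \partial f(\tilde x^k)\times\partial g(\tilde y^k).\tag{3.1}$$

Equivalently, $-H_{\epsilon_k}d^k\in\mathcal T(\tilde w^k)$, where $\mathcal T=\partial f\times\partial g-JS$ is the maximal monotone operator with zero set $\Omega^*$. Thus $d^k$ measures the violation of the optimality conditions at $\tilde w^k$.

Monotonicity gives the contraction inequality of [8, Lemma 10.2]:

$$|w^{k+1}|_H^2\le|w^k|_H^2-2\gamma\kappa|d^k|_H^2,\qquad H=H_{\epsilon_k},\tag{3.2}$$

where $|w|_H^2=w\cdot Hw$. In particular, $|d^0|\le C|w^0|$.

## 4 The stability of the residual

The first finitely many iterates depend on finitely many signs. To prove uniform bounds, we may therefore assume that **$(\epsilon_k)$ is eventually constant**. By (3.2), $(w^k)$ is then bounded and $\sum_k|d^k|^2<\infty$. We use these two facts only to justify the manipulation of infinite sums.

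For $k<0$, put $(\tilde w^k,\xi^k,\epsilon_k)=(\tilde w^0,\xi^0,\epsilon_0)$, and let $v=\Delta\tilde w$. Since $d^k=(1-\gamma)d^{k-1}+\tilde w^k-\tilde w^{k-1}$ for $k\ge1$, we have

$$v^k=0\quad(k\le0),\qquad v^k=d^k-(1-\gamma)^kd^0\quad(k\ge0).\tag{4.1}$$

Let $\zeta^k=(1-\gamma)^{\max(k,0)}H_{\epsilon_k}d^0$. Then (3.1) reads $\xi=JS\tilde w-v-\epsilon Sv-\zeta$ on $\mathbb Z$. Applying $\Delta$ gives

$$\Delta\xi+\Delta v=JSv-\Delta(\epsilon Sv)-\Delta\zeta,\qquad\|\Delta\zeta\|_1\le C|d^0|.\tag{4.2}$$

All terms in (4.2) belong to $\ell^2$. Define

$$\alpha=P\Delta v,\qquad\mathcal D=\langle\Delta v,P\Delta v\rangle=\|\alpha\|^2+N^2\|\Delta\alpha\|^2,$$

$$\beta(l)=\langle\nabla_l\xi,\nabla_l\tilde w\rangle\ge0,\qquad\mathcal B=\sup_{l\ge1}\frac{\beta(l)}{(N+l)^2},$$

$$\Gamma=|d^0|+\|v\|_\infty+\mathcal D^{1/2},\qquad\mathcal E=|d^0|\,\Gamma .$$

These quantities are finite. Moreover,

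$$\Delta v=\alpha+N^2\Delta^T\Delta\alpha,\qquad\|\nabla v\|\le CN\mathcal D^{1/2}.\tag{4.3}$$

Our goal is $\Gamma\le C|d^0|$. The first lemma uses the fact that $\xi^k$ consists of subgradients, and not merely of values of a monotone operator.

**Lemma 4.1.** *For $W\in\mathcal A$ and $E\in\{I,J\}$,*

$$|\langle\Delta\xi,EWv\rangle|\le N^2\mathcal B\,[\![\Delta^TW\Delta]\!].$$

*Proof.* Let

$$B_f(j,k)=f(\tilde x^k)-f(\tilde x^j)-p^j\cdot(\tilde x^k-\tilde x^j)\ge0,$$

and define $B_g$ likewise. These arrays are bounded. For $B=B_f+B_g$ we have $B(j,k)+B(k,j)=(\xi^j-\xi^k)\cdot(\tilde w^j-\tilde w^k)$. Therefore

$$\sum_jB(j,j+l)\le\beta(|l|)\le N^2\mathcal B(1+|l|/N)^2.\tag{4.4}$$

Apply $\Delta$ to $B_f$ in both indices. The terms that depend on only one index disappear, leaving $-(\Delta p)^j\cdot(\Delta\tilde x)^k$. The same holds for $B_g$. Multiplying by $W_{jk}$ and summing gives

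$$\langle\Delta\xi,EWv\rangle=-\sum_{j,k}(\Delta^TW\Delta)_{jk}\,(B_f\pm B_g)(j,k),$$

with the plus sign for $E=I$ and the minus sign for $E=J$. The rearrangement is absolutely convergent by (4.4), because taking absolute values of entries preserves $\mathcal A$. The bound also follows from (4.4). □

In the rest of this section, $N$ is sufficiently large in terms of $\gamma$, and $a\le N^{-3}$.

**Lemma 4.2.** *There is a sequence $\rho$ with $\|\rho\|\le C(N^{-1}\mathcal D^{1/2}+|d^0|)$ for which the following holds. Let $W\in\mathcal A$. Suppose that either $E=I$ and $W$ is symmetric, or $E=J$ and $W$ is antisymmetric. Then*

$$\langle\Delta\xi+\Delta v,EWv\rangle=-\langle\epsilon(J\alpha+\rho),E\Delta^TWv\rangle+O\big(N\mathcal B[\![\Delta^TW\Delta]\!]+|d^0|\,\|Wv\|_\infty\big).\tag{4.5}$$

*Proof.* In both cases $\langle JSv,EWv\rangle=0$. By (4.2), the left side of (4.5) is therefore

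$$-\langle\epsilon Sv,E\Delta^TWv\rangle+O(|d^0|\,\|Wv\|_\infty).$$

It remains to eliminate $Sv$. Let $b$ be the sequence of row sums of the matrix $P\Delta\epsilon$. By (2.3), $\|b\|_\infty\le C/N\le1/2$. Apply $P$ to (4.2), and use (2.2) for the two matrices $P$ and $P\Delta\epsilon$ acting on $Sv$. Together with (4.3), this gives

$$P\Delta\xi+\alpha=(J-b)Sv+\rho_0,\qquad\|\rho_0\|\le C(N^2a\,\mathcal D^{1/2}+|d^0|).$$

Since $(J-b)^{-1}=(J+b)/(1-b^2)$, we obtain

$$Sv=(J-b)^{-1}P\Delta\xi+J\alpha+\rho,$$

where $\rho=((J-b)^{-1}-J)\alpha-(J-b)^{-1}\rho_0$ satisfies the stated bound.

The contribution of $(J-b)^{-1}P\Delta\xi$ is a sum of two terms of the form $\langle\Delta\xi,E'Pc\Delta^TWv\rangle$, with $E'\in\{I,J\}$ and $\|c\|_\infty\le2$. By Lemma 4.1 and (2.3), each is at most

$$2N^2\mathcal B\,[\![\Delta^TP]\!]\,[\![\Delta^TW\Delta]\!]\le CN\mathcal B\,[\![\Delta^TW\Delta]\!]$$

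in absolute value. This proves (4.5). □

The error in (4.5) carries the factor $N$, whereas Lemma 4.1 carries $N^2$. This gain allows us to bound $\mathcal B$.

**Lemma 4.3.** *We have $\mathcal B\le C(\mathcal D+\mathcal E)$.*

*Proof.* For $l\ge1$, write $\nabla_l=V_l\Delta$, where $V_l$ has the symbol $(1-(1-\gamma)e^{-i\omega})\sum_{0\le j<l}e^{-ij\omega}$. Its kernel has $\ell^1$ norm at most $2l$.

Take $W=V_l^TV_l$ and $E=I$. Then $\langle\Delta\xi,Wv\rangle=\beta(l)$, and $\langle\Delta v,Wv\rangle\ge0$ by (2.1). Also,

$$[\![\Delta^TW\Delta]\!]\le4(1+l/N)^2,\qquad\|Wv\|_\infty\le4l^2\|v\|_\infty .$$

By (4.3),

$$\|\Delta^TWv\|=\|W\Delta v\|=\|W\alpha+N^2\nabla_l^T\nabla_l\alpha\|\le4(l^2+N^2)\mathcal D^{1/2}.$$

Thus (4.5) yields $\beta(l)\le C(N+l)^2(\mathcal D+\mathcal E+\mathcal B/N)$. Take the supremum over $l$ and absorb $C\mathcal B/N$ into the left side. □

The next lemma is where the threshold enters.

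**Lemma 4.4.** *We have $\mathcal D+\mathcal B\le C\mathcal E$.*

*Proof.* First take $W=P$ and $E=I$. We have

$$\Delta^TP\Delta=N^{-2}(I-P)=N^{-2}\sum_{l\ge1}P_l\nabla_l^T\nabla_l .$$

Hence $P=N^{-2}\sum_{l\ge1}P_lV_l^TV_l$, and $\langle\Delta\xi,Pv\rangle=N^{-2}\sum_{l\ge1}P_l\beta(l)\ge0$. By (2.1),

$$\langle\Delta v,Pv\rangle=\kappa\mathcal D,\qquad\Delta^TPv=-\alpha+2\kappa\Delta^T\alpha .$$

Since $\|\Delta^T\alpha\|\le\mathcal D^{1/2}/N$ and $[\![\Delta^TP\Delta]\!]\le CN^{-2}$, (4.5) gives

$$\kappa\mathcal D\le\langle\epsilon J\alpha,\alpha\rangle+C\big((\mathcal D+\mathcal B)/N+\mathcal E\big).\tag{4.6}$$

Now apply Lemma 2.1 with $c=\epsilon$, $u=\alpha$ and $m_0=N^{3/4}$. To bound its terms, take $E=J$ and the antisymmetric matrix $W=\Delta^TPL_\nu P\Delta$. Then

$$\langle\Delta v,JWv\rangle=\langle\Delta\alpha,JL_\nu\alpha\rangle .$$

With $m=m_\nu$, (2.3) and (2.4) give

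$$[\![\Delta^TW\Delta]\!]\le Cm^{-3}(1+m/N)^2,\quad\|\Delta^TWv\|\le Cm^{-1}\|\alpha\|,\quad\|Wv\|_\infty\le Cm^{-1/2}\|\alpha\|.$$

Lemmas 4.1 and 4.2 therefore imply

$$|\langle\Delta\alpha,JL_\nu\alpha\rangle|\le C\big((N+m)^2m^{-3}\mathcal B+m^{-1}\mathcal D+m^{-1/2}\mathcal E\big).$$

The scales $m_\nu$ grow geometrically from $N^{3/4}$. The sum of these bounds over $\nu$ is thus at most $CN^{-1/4}(\mathcal B+\mathcal D)+C\mathcal E$. Furthermore, $m_0\|\alpha\|\|\Delta\alpha\|\le N^{-1/4}\mathcal D$, and $X_n\alpha\to0$ in $\ell^2$.

Let $n\to\infty$ in (2.5) and substitute the result into (4.6). With Lemma 4.3, we obtain

$$\kappa\mathcal D\le(\kappa_0+CN^{-1/4})\mathcal D+C\mathcal E .$$

Since $\kappa_0<\kappa$, the assertion follows for large $N$. □

We now fix $N=N(\gamma)$. From here on, $C$ may depend on it.

**Theorem 4.5.** *Let $0<\gamma<2-4/\pi$ and $a\le N^{-3}$. For every sequence of orders, Algorithm 3.1 satisfies*

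$$\sup_{k\ge0}|d^k|^2+\sum_{k\ge0}|d^{k+1}-d^k|^2\le C|d^0|^2.\tag{4.7}$$

*If the order is eventually constant, then also $\Gamma^2+\mathcal B\le C|d^0|^2$.*

*Proof.* Assume that the order is eventually constant. Let $z=v-\Delta v$. Then $z^k=0$ for $k\le0$, and $z^{k+1}=z^k+\gamma(\Delta v)^k$. Hence

$$(\Delta v)^k\cdot v^k=\frac{|z^{k+1}|^2-|z^k|^2}{2\gamma}+\kappa|(\Delta v)^k|^2 .$$

Let $W$ be the diagonal matrix that indicates $k\le t$. Summation gives $\langle\Delta v,Wv\rangle\ge|z^{t+1}|^2/(2\gamma)$. Also,

$$\|\Delta^TWv\|\le C(\|\nabla v\|+\|v\|_\infty)\le C\Gamma .$$

Use Lemmas 4.1, 4.2 and 4.4 with $E=I$. Since $\mathcal E\le\Gamma^2$, they give $\|z\|_\infty^2\le C\mathcal E^{1/2}\Gamma$. Consequently,

$$\Gamma^2\le C(|d^0|^2+\|z\|_\infty^2+\mathcal D)\le C\mathcal E^{1/2}\Gamma .$$

Thus $\Gamma^2\le C\mathcal E=C|d^0|\Gamma$, that is, $\Gamma\le C|d^0|$. Lemma 4.4 then bounds $\mathcal B$, and (4.1) and (4.3) give (4.7).

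The constant is independent of the order. Freezing an arbitrary order after a finite time, and letting that time tend to infinity, proves (4.7) in general. □

## 5 The $O(1/t^{1-\delta})$ convergence rate

We next relate the residual to the distance from a solution.

**Lemma 5.1.** *There is $a_0=a_0(\gamma)>0$ such that, for $a\le a_0$, every sequence of orders and every $K\ge1$,*

$$|w^K|^2+K|d^K|^2\le C\big(|w^0|^2+(\sqrt K+a^2K)|d^0|^2\big).\tag{5.1}$$

*Proof.* Take $a_0\le N^{-3}$. We may assume that $\epsilon_k=\epsilon_K$ for $k\ge K$. Define the finite quantities

$$R=|d^0|+\sup_{k\ge0}|w^k|,\qquad Z^2=\sum_{k\ge0}|d^k|^2,\qquad Y=R|d^0|+\sqrt K|d^0|(aR+|d^0|).$$

By (4.7), $|\tilde w^k|\le CR$ and $|\xi^k|\le C(aR+|d^0|)$.

*Step 1: an energy inequality.* By (3.1), $S\tilde w^k=J(\xi^k+d^k+\epsilon_kSd^k)$. Using (3.1) again and the skew-symmetry of $JS$, we get

$$\frac{|w^{k+1}|^2-|w^k|^2}{2\gamma}+\kappa|d^k|^2=\tilde w^k\cdot d^k=-\xi^k\cdot\tilde w^k-\epsilon_k\,d^k\cdot J\xi^k-\epsilon_k\,d^k\cdot Jd^k.\tag{5.2}$$

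The values $\varphi_k=f(\tilde x^k)+g(\tilde y^k)$ satisfy

$$0\le\varphi_k\le\xi^k\cdot\tilde w^k=-\tilde w^k\cdot H_{\epsilon_k}d^k\le CR|d^0|.$$

Let $h=\lceil2/\gamma\rceil$. For $k\ge h$, put $\varpi_k=\sum_{|j-k|\le h}|d^j-d^k|$. Then

$$\tilde w^{k\pm h}-\tilde w^k=\pm\gamma h\,d^k+O(\varpi_k).$$

The subgradient inequality gives $p^k\cdot(\tilde x^{k\pm h}-\tilde x^k)\le f(\tilde x^{k\pm h})$, and the same holds for $q^k$ and $g$. Using both signs, we obtain

$$|d^k\cdot J\xi^k|\le\tfrac12(\varphi_{k-h}+\varphi_{k+h})+C|\xi^k|\varpi_k .$$

By (4.7), $\sum_{h\le k<K}\varpi_k\le C\sqrt K|d^0|$. Each term with $k<h$ is $O(R|d^0|)$. Hence, for $t\le K$,

$$\sum_{0\le k<t}|d^k\cdot J\xi^k|\le\sum_{0\le k<t}\xi^k\cdot\tilde w^k+CY .$$

Summing (5.2), we conclude that for $t\le K$,

$$\frac{|w^t|^2}{2\gamma}+\kappa\sum_{0\le k<t}|d^k|^2\le\frac{|w^0|^2}{2\gamma}-\sum_{0\le k<t}\epsilon_k\,d^k\cdot Jd^k+CY.\tag{5.3}$$

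For $k\ge K$ the order is fixed. Thus (3.2) gives $|w^k|^2\le3|w^K|^2$ for these $k$, and

$$\frac{1-a}{1+a}\,\kappa\sum_{k\ge K}|d^k|^2\le\frac{|w^K|^2}{2\gamma}.$$

Let $c_k=-\epsilon_k$ for $0\le k<K$, and $c_k=0$ otherwise. By (4.1) and (4.7), replacing $d$ by $v$ in the quadratic sums costs $O(|d^0|^2)=O(Y)$. Therefore

$$R^2\le C(|w^0|^2+Z^2+Y),\qquad\frac{1-a}{1+a}\,\kappa\|v\|^2\le\langle cJv,v\rangle+C(|w^0|^2+Y).\tag{5.4}$$

*Step 2: the decomposition.* Apply Lemma 2.1 with $u=v$. Choose $m_0$ large and $a_0$ small, both depending only on $\gamma$, so that the coefficient in (2.5) satisfies

$$\kappa_0+C/m_0<\kappa(1-a_0)/(1+a_0).$$

For a parameter $\Lambda\ge m_0$, let $n$ be the first index with $m_n\ge\Lambda\sqrt K$.

Use Lemmas 4.1 and 4.2 with $E=J$ and $W=L_\nu$. By (2.4) and Theorem 4.5, they give

$$|\langle\Delta v,JL_\nu v\rangle|\le C\big(m_\nu|d^0|^2+m_\nu^{1/2}|d^0|\,\|v\|\big).$$

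Also, $\|\Delta v\|\le C|d^0|$. Integration by parts shows that the kernel of $X_n\Delta$ has $\ell^1$ norm $O(1/m_n)$. Since $v=\Delta\tilde w$, this implies

$$|\langle cJX_nv,X_nv\rangle|\le CKR^2/m_n^2\le CR^2/\Lambda^2 .$$

Insert these estimates into (2.5), and then into (5.4). Young's inequality yields

$$Z^2\le C\big(|w^0|^2+Y+\Lambda\sqrt K|d^0|^2+R^2/\Lambda^2\big),$$

with $C$ independent of $\Lambda$.

*Step 3: absorption.* Choose $\Lambda=\Lambda(\gamma)$ large. The first inequality in (5.4) then gives $R^2+Z^2\le C(|w^0|^2+Y)$. Applying Young's inequality to $Y$, we get

$$R^2+Z^2\le C\big(|w^0|^2+(\sqrt K+a^2K)|d^0|^2\big).$$

Finally, Theorem 4.5 restarted at iteration $k$ gives $|d^K|\le C|d^k|$ for each $k\le K$. Hence $K|d^K|^2\le CZ^2$, and (5.1) follows. □

We state the rate in the original variables, with $|w|_{r,s}^2=r|x|^2+s|y|^2$.

**Theorem 5.2.** *Let $0<\gamma<2-4/\pi$ and $0<\delta<1$. There are positive constants $a_\delta$ and $C_\delta$, depending only on $\gamma$ and $\delta$, with the following property. If $\|A\|\le a_\delta\sqrt{rs}$, then for every sequence of orders, every $w^*\in\Omega^*$ and every $t\ge1$, Algorithm 3.1 satisfies*

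$$|w^t-w^*|_{r,s}^2+t\,|\tilde w^t-w^t|_{r,s}^2\le C_\delta\,t^\delta\,|w^0-w^*|_{r,s}^2.\tag{5.5}$$

*Proof.* In the normalized variables, let $\Phi_t=|w^t|^2+t|d^t|^2$. Let $M\ge2$ be an integer, and suppose that $a\le\min\{a_0,M^{-1/2}\}$.

For $t\ge M^2$, put $j=\lceil t/M\rceil$ and $K=t-j$. Then

$$K\ge t/4,\qquad\sqrt K+a^2K\le2t/M\le2j .$$

Lemma 5.1, restarted at iteration $j$, gives $\Phi_t\le C_1\Phi_j$. Here $C_1\ge1$ depends only on $\gamma$.

After at most $\log_Mt$ such reductions, the index is below $M^2$. For those indices, Lemma 5.1 and $|d^0|\le C|w^0|$ give $\Phi_j\le CM^2|w^0|^2$. Thus

$$\Phi_t\le CM^2\,t^{\log_MC_1}|w^0|^2 .$$

It remains to choose $M$ with $\log_MC_1\le\delta$. □

## 6 The global convergence

A function is piecewise linear-quadratic if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. This class covers the saddle-point formulations of linear and convex quadratic programs.

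**Theorem 6.1.** *Let $0<\gamma<2-4/\pi$ and $\|A\|\le a_{1/2}\sqrt{rs}$. For every sequence of orders, the following assertions hold.*

*1). The residual $d^k$ tends to zero, and every cluster point of $(w^k)$ belongs to $\Omega^*$.*

*2). If $\Omega^*$ is bounded, then $\operatorname{dist}(w^k,\Omega^*)\to0$. In particular, $(w^k)$ converges if the saddle point is unique.*

*3). If $\theta_1$ and $\theta_2$ are piecewise linear-quadratic, then $(w^k)$ converges R-linearly to a saddle point.*

*Proof.* By Theorem 5.2, $d^k\to0$. Hence $u^k:=-H_{\epsilon_k}d^k\in\mathcal T(\tilde w^k)$ tends to zero. The graph of $\mathcal T$ is closed, which proves 1).

For 2), it suffices to prove that $(\tilde w^k)$ is bounded. Otherwise, along a subsequence, $|\tilde w^k|\to\infty$ and $\tilde w^k/|\tilde w^k|\to z$. For $u\in\mathcal T(w)$, divide $(u^k-u)\cdot(\tilde w^k-w)\ge0$ by $|\tilde w^k|$ and pass to the limit. This gives $u\cdot z\le0$. Since $0\in\mathcal T(0)$, we also have $u\cdot w\ge0$. Therefore $u\cdot(w-tz)\ge0$ for all $t>0$. Maximality implies $tz\in\Omega^*$ for all $t>0$, a contradiction.

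For 3), the graph of $\mathcal T$ is a finite union of polyhedra [14, Proposition 12.30]. By Robinson's theorem [13], there is a problem-dependent $c>0$ such that $\operatorname{dist}(w,\Omega^*)\le c|u|$ whenever $u\in\mathcal T(w)$ and $|u|$ is sufficiently small. Hence

$$\operatorname{dist}(w^k,\Omega^*)\le(2c+1)|d^k|$$

for all large $k$. Restart Theorem 5.2 at such a $k$, with $w^*$ the saddle point nearest to $w^k$. We obtain

$$|d^{k+t}|^2\le C_{1/2}(2c+1)^2\,t^{-1/2}|d^k|^2 .$$

For a fixed large $t$, the factor on the right is at most $1/4$. Thus $|d^k|$ decays geometrically, and the assertion follows. □

## 7 The sharpness of the results

### 7.1 The threshold

Failure at and above the threshold is a discrete instance of classical parametric resonance [1, §25]. The order is reversed about once every quarter turn.

**Theorem 7.1.** *Let $2-4/\pi\le\gamma<2$. There are arbitrarily small $a>0$ with the following property. For the scalar problem with $\theta_1=\theta_2=0$, $A=a$ and $r=s=1$, some periodic order makes the iterates and residuals of Algorithm 3.1 grow geometrically from almost every initial point.*

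*Proof.* Let $U=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. The iteration matrices are

$$T_\epsilon=(1-\gamma a^2)I+\gamma a(U+\epsilon aJ).$$

Define $\varrho>0$ and a small $\phi>0$ by $\varrho e^{i\phi}=1-\gamma a^2+i\gamma a\sqrt{1-a^2}$. With $\kappa=1-\gamma/2$, we have $\varrho^2=1-2\kappa\gamma a^2$. Since $(U+aJ)^2=-(1-a^2)I$,

$$T_1^n=\varrho^n\Big(\cos(n\phi)\,I+\sin(n\phi)\,\frac{U+aJ}{\sqrt{1-a^2}}\Big).$$

Use $n$ primal-first iterations followed by $n$ dual-first iterations, and repeat. Since $T_{-1}=UT_1U^{-1}$, the period map is $-(UT_1^n)^2$. The matrix $\varrho^{-n}UT_1^n$ has determinant $1$ and trace $-2\sin(n\phi)/\sqrt{1-a^2}$.

For large $n$, continuity provides $a=O(1/n)$ with $n\phi=\pi/2-a^2/2$. The period map then has spectral radius $(\varrho^ne^h)^2$, where

$$\cosh h=\frac{\cos(a^2/2)}{\sqrt{1-a^2}},\qquad h=a+\frac5{24}a^3+O(a^5).$$

Moreover,

$$\phi=\gamma a\Big(1+\Big(\kappa\gamma+\frac{\gamma^2}6-\frac12\Big)a^2\Big)+O(a^5),\qquad-\log\varrho=\kappa\gamma a^2(1+\kappa\gamma a^2)+O(a^6).$$

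It follows that

$$-n\log\varrho=\frac{\pi\kappa}2\,a\Big(1+\Big(\frac12-\frac1\pi-\frac{\gamma^2}6\Big)a^2\Big)+O(a^5).$$

We have $\pi\kappa/2\le1$ and $1/2-1/\pi<5/24$. Therefore $h+n\log\varrho>0$ for all large $n$, including when $\gamma=2-4/\pi$. The iterates thus grow geometrically outside a line of initial points. So do the residuals, because $T_\epsilon-I$ is invertible. □

Theorems 5.2 and 7.1 together prove the equivalence stated in Section 1.

### 7.2 General monotone operators

Algorithm 3.1 remains well defined when $\partial\theta_1$ and $\partial\theta_2$ are replaced by maximal monotone operators. With a fixed order, (3.2) still holds. The next result shows that Theorem 5.2 cannot be derived from monotonicity alone.

**Theorem 7.2.** *Let $0<\gamma<2$, $0<a<1$, $A=aI$ and $r=s=1$. There is a skew-symmetric linear operator on $\Re^2$ such that, when it replaces both subdifferentials, the inclusion has a unique solution and the alternating order $\epsilon_k=(-1)^k$ diverges from some initial point.*

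*Proof.* Identify $\Re^2$ with $\mathbb C$, and take the operator of multiplication by $i(a+\sigma)$, where $\sigma$ is real. Put $b=2a+\sigma$. In the coordinates $(x-iy,\ y-ix)$,

$$\mathcal T=\begin{pmatrix}i\sigma&0\\0&ib\end{pmatrix},\qquad H_\epsilon=\begin{pmatrix}1&\epsilon a\\\epsilon a&1\end{pmatrix}.$$

The iteration matrices are $G_\epsilon=I-\gamma(\mathcal T+H_\epsilon)^{-1}\mathcal T$. With $D=\operatorname{diag}(1,-1)$, we have $G_{-1}G_1=(DG_1)^2$. The eigenvalues $\lambda$ of $DG_1$ solve

$$\big[(1+i\sigma)(1-\lambda)-i\gamma\sigma\big]\big[(1+ib)(1+\lambda)-i\gamma b\big]=a^2(1-\lambda^2).$$

At $\sigma=0$, the root $\lambda=1$ is simple. With $c=(2-\gamma)a$, implicit differentiation gives

$$\lambda'(0)=-i\gamma\,\frac{1+ic}{1-a^2+ic},\qquad\mathrm{Re}\,\lambda'(0)=-\frac{\gamma a^2c}{(1-a^2)^2+c^2}<0 .$$

For small $\sigma<0$, the operator $\mathcal T$ is therefore invertible and $|\lambda(\sigma)|>1$. □

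## 8 Conclusions

With sufficiently small steps, the two orders of the relaxed customized PPA can be interleaved freely on all problems (1.1) precisely when $\gamma<2-4/\pi$. Under-relaxation thus has a role that the fixed-order theory does not reveal. The guarantee relies on convexity itself and fails for general monotone operators.

Three questions remain open here.

1). Our step-size bound is uniform over all problems and dimensions, but the proof gives no practical value for it. The best bound as a function of $\gamma$ is unknown.

2). We do not know whether $\delta$ can be taken to be zero in (5.5).

3). We have not proved convergence of the whole sequence for problems that have several saddle points and are not piecewise linear-quadratic.

## References

[1] V. I. Arnold, Mathematical Methods of Classical Mechanics, 2nd ed., Springer, 1989.

[2] S. Banert, M. Upadhyaya and P. Giselsson, The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$, arXiv:2309.03998.

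[3] H. H. Bauschke and W. M. Moursi, On the order of the operators in the Douglas–Rachford algorithm, Optimization Letters, 10, pp. 447–455, 2016.

[4] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, Journal of Mathematical Imaging and Vision, 40, pp. 120–145, 2011.

[5] R. R. Coifman and Y. Meyer, Au delà des opérateurs pseudo-différentiels, Astérisque, 57, 1978.

[6] P. L. Combettes and B. C. Vũ, Variable metric forward-backward splitting with applications to monotone inclusions in duality, Optimization, 63, pp. 1289–1318, 2014.

[7] L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, Journal of Optimization Theory and Applications, 158, pp. 460–479, 2013.

[8] G. Gu, B. S. He and X. M. Yuan, Customized proximal point algorithms for linearly constrained convex minimization and saddle-point problems: a unified approach, Computational Optimization and Applications, 59, pp. 135–161, 2014. Numbering follows the preprint of October 30, 2011.

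[9] B. S. He and X. M. Yuan, Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective, SIAM Journal on Imaging Sciences, 5, pp. 119–149, 2012.

[10] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM Journal on Optimization, 26, pp. 57–95, 2016.

[11] D. A. Lorenz, J. Marquardt and E. Naldi, The degenerate variable metric proximal point algorithm and adaptive stepsizes for primal-dual Douglas–Rachford, arXiv:2302.13128.

[12] J. Miller, C. Scherer, F. Jakob and A. Iannelli, Analysis and synthesis of switched optimization algorithms, arXiv:2510.21490.

[13] S. M. Robinson, Some continuity properties of polyhedral multifunctions, Mathematical Programming Study, 14, pp. 206–214, 1981.

[14] R. T. Rockafellar and R. J.-B. Wets, Variational Analysis, Springer, 1998.

[15] R. Sun, Z.-Q. Luo and Y. Ye, On the efficiency of random permutation for ADMM and coordinate descent, Mathematics of Operations Research, 45, pp. 233–271, 2020.

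[16] M. Upadhyaya, The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$, arXiv:2604.06423.

[17] B. C. Vũ, A splitting algorithm for dual monotone inclusions involving cocoercive operators, Advances in Computational Mathematics, 38, pp. 667–681, 2013.

[18] J. C. Willems and R. W. Brockett, Some new rearrangement inequalities having application in stability analysis, IEEE Transactions on Automatic Control, 13, pp. 539–549, 1968.

[19] M. Yan and W. Yin, Self equivalence of the alternating direction method of multipliers, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, pp. 165–194, 2016.

[20] G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM Journal on Control, 6, pp. 89–108, 1968.
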